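# The Price of Width in Weak-to-Strong Generalization: Teacher Error on the Student's Own Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong (W2S) training, the weak model may be validated on one distribution and then queried on another, which the strong model generates. The two can be mutually singular. The feature-learning analysis of Awano and Suzuki handles this by requiring every neuron of the weak model to be aligned with the target feature. We ask what accuracy alone guarantees.

For two-layer networks of width $N$ with polynomial activations of any fixed degree, the error grows by at most $O(\sqrt N)$ on passing from Gaussian inputs to any sub-Gaussian distribution. The bound is sharp, holds in every dimension, and puts no restriction on the weights. We also determine the minimax error of feature elicitation: a weak model with error $\varepsilon$ can hide the feature completely once its width reaches order $\varepsilon^{-2}$. For arbitrary activations, including ReLU, we prove a sharp bound $\sqrt{N/\tau}$ for Gaussian queries with noise of size $\tau$ off the task subspace. For sub-exponential distributions the square-root law fails, because of fast matrix multiplication.

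## 1 Introduction

Burns et al. (2023) found that a pre-trained model fine-tuned on a weaker model's labels can outperform its supervisor. Awano and Suzuki (2026) explain this through feature learning. Their strong model knows a subspace $V$ containing the target feature $\theta$. It generates inputs concentrated on $V$ and learns $\theta$ from the weak model's scores.

The weak model, however, is known to be accurate only under $\mathcal N(0,I_d)$, which gives $V$ probability zero. Awano and Suzuki therefore assume that all its neurons are nearly parallel to $\theta$, and add a filtering stage to enforce this. They remark after their Proposition 1 that, without alignment, the isotropic error no longer controls the error on $V$.

This raises a quantitative question: **how wrong can an accurate weak model be on the inputs that the strong model generates?** We show that the answer is set by the weak model's width. A small teacher that is accurate under the Gaussian is accurate under every sub-Gaussian distribution, including one chosen to exploit it.

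**Contributions**

- **A square-root law.** For width $N$ and activation degree $q$, the worst amplification of error over sub-Gaussian distributions is $\Theta(\sqrt{N\wedge d^{\lfloor q/2\rfloor}})$ (Theorem 1). The exponent of $N$ does not depend on the degree.
- **The exact cost for feature elicitation.** For a link of degree $\ell$ and teacher error $\varepsilon$, the best student's worst-case feature error is $\Theta(1\wedge\varepsilon\sqrt{N\wedge d^{\lfloor(q-\ell)/2\rfloor}})$ (Theorem 2).
- **Arbitrary activations.** With Gaussian noise in the queries, the law extends to all square-integrable activations, with an explicit constant (Theorem 3).
- **Failure for heavier tails.** For cubic networks and sub-exponential distributions, the exponent of $N$ lies between $3/(2\omega)>0.63$ and $3/4$, where $\omega$ is the matrix multiplication exponent (Theorem 4).

**Related work**

*Weak-to-strong generalization.* Medvedev et al. (2025) and Oliveira and Paquette (2026) measure weakness by width, with teacher and student sharing an input distribution. Le et al. (2026) observe failures of W2S reward models under preference shift. The result closest to ours is the transfer lemma of Awano and Suzuki (2026, Appendix E.3). It treats Gaussians on a subspace and needs aligned neurons and bounded weights.

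*Transfer inequalities.* Kalavasis et al. (2024) transfer the error of polynomials using density ratios against a log-concave measure. These ratios are infinite in our singular setting. Klivans et al. (2024) assume approximately matching moments, and Xu et al. (2021) treat quadratic networks on bounded domains.

*Polynomials of sub-Gaussian vectors.* Diakonikolas et al. (2024) give sum-of-squares certificates for sub-Gaussian moments. Chen and Sanz-Alonso (2026) bound moments of general polynomials using the Gaussian convex domination theorem of van Handel (2025). We use the same starting point, and claim no novelty for the dependence on $d$ alone in Theorem 1. Any transfer bound valid for all degree-$q$ polynomials on the span of $N$ weights must lose $N^{\lfloor q/2\rfloor/2}$ (Remark 2). We reduce this to $N^{1/2}$ for two-layer networks.

Our coupling lemma combines the log-concave coupling of Hua, Song and Tudose (2026) with the stochastic localization of Eldan (2013). Bounding width by the rank of a flattening is the classical catalecticant method. Bubeck et al. (2021) use related rank bounds for polynomial networks.

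## 2 Problem setting

**Notations.** Let $\gamma=\mathcal N(0,I_d)$, and let $G,G'\sim\gamma$ be independent. We write $\|f\|_\mu$ for the $L^2(\mu)$ norm, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The normalized Hermite polynomials are $h_k=\mathrm{He}_k/\sqrt{k!}$. We write $X\preceq_{\rm cx}Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for every convex $F$.

### 2.1 Reward and weak model

Let $\mathcal F_N$ be the class of two-layer networks

$$f(x)=\sum_{n=1}^N\sigma_n(w_n^\top x),\qquad \|w_n\|=1,\quad \sigma_n\in L^2(\mathcal N(0,1)).$$

Biases, scales and output weights are absorbed into $\sigma_n$ and may be arbitrarily large. The subclass $\mathcal F_{N,q}$ has polynomial activations of degree at most $q\ge1$.

**Assumption 1 (Accurate weak model).** The reward is $r^*(x)=\sigma^*(\theta^\top x)$. The link $\sigma^*$ is a polynomial of degree $\ell$ with $1\le\ell\le q$, and $\theta$ is a unit vector in a known $s$-dimensional subspace $V$. The weak model $r^w\in\mathcal F_{N,q}$ satisfies $\|r^w-r^*\|_{L^1(\gamma)}\le\varepsilon$.

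For $q=\ell$, this is the weak-model assumption of Awano and Suzuki with the alignment condition and the weight bounds removed.

### 2.2 Generative distribution

**Assumption 2 (Sub-Gaussian generation).** The strong model generates $X\sim\mu$. For some $L\ge1$,

$$\mathbb P(|v^\top X|>t)\le2e^{-t^2/(2L^2)}\qquad\text{for all unit }v\text{ and }t>0.$$

This condition is preserved by mixing. It covers the generative distribution of Awano and Suzuki, a mixture of sub-Gaussian laws on task subspaces $V_1,\dots,V_K$, for any mixture weights.

**Definition (Amplification).** For a function class $\mathcal F$, let

$$A(\mathcal F,\mu)=\sup\{\|f\|_\mu/\|f\|_\gamma:\ f\in\mathcal F,\ \|f\|_\gamma>0\}.$$

## 3 Transfer of weak supervision

### 3.1 Main results

**Theorem 1 (Square-root law).** There is an absolute constant $C$ such that, under Assumption 2, every $f\in\mathcal F_{N,q}$ satisfies

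$$\|f\|_\mu\le(CL)^q\sqrt{N\wedge d^{\lfloor q/2\rfloor}}\;\|f\|_{L^1(\gamma)}.$$

Conversely, every $\mu$ supported on a subspace of dimension at most $d/2$ has $A(\mathcal F_{N,q},\mu)\ge c_q\sqrt{N\wedge d^{\lfloor q/2\rfloor}}$, where $c_q>0$ depends only on $q$.

**Remark 1.** Applying the theorem to $r^w-r^*$ gives

$$\|r^w-r^*\|_\mu\le(CL)^q\sqrt{N+1}\,\varepsilon.\tag{1}$$

Awano and Suzuki use alignment to bound the teacher's $L^1(\mu)$ error in their gradient decomposition. Inequality (1) supplies such a bound from accuracy and width alone.

The inequality also limits reward hacking. Suppose the strong model maximizes $\mathbb E_\mu r^w$ over any family of $L$-sub-Gaussian laws. Its true expected reward is then within twice the right side of (1) of the best in that family.

**Remark 2 (Depth).** Take orthonormal $v_1,\dots,v_N\perp V$. The three-layer network $(N^{-1/2}\sum_n\mathrm{He}_2(v_n^\top x))^k$ has Gaussian norm $O_k(1)$ by hypercontractivity. Its absolute value on $V$ is $N^{k/2}$. Thus the degree-independent exponent is particular to two layers.

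We next ask whether the amplified error can mislead every student. Fix a subspace $U\supseteq V$ containing all queries, such as $V_1+\dots+V_K$. A *student* is any possibly randomized map from the restriction $r^w|_U$ to a unit vector $\hat\theta$.

**Theorem 2 (Minimax feature elicitation).** Suppose $s\ge2$ and $\dim U\le d/2$. Then

$$\inf_{\hat\theta}\ \sup_{(\theta,r^w)}\ \mathbb E\sin\angle(\hat\theta,\theta)\ \asymp\ 1\wedge\varepsilon\sqrt{N\wedge d^{\lfloor(q-\ell)/2\rfloor}}.$$

The supremum is over pairs satisfying Assumption 1, and the constants depend only on $q$ and $\sigma^*$.

If $q\ge\ell+2$ and $N\le d$, the feature can be recovered from every such teacher with vanishing error exactly when $N\varepsilon^2\to0$. The teachers in the lower bound have bounded weights. On $U$ they agree exactly with the reward of a different feature, so further queries do not help. If $q\le\ell+1$, a student that reads the degree-$\ell$ Hermite component avoids amplification altogether.

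For general activations the queries must contain some noise, since three ReLU neurons can form an arbitrarily thin bump around $V$. The next theorem shows that noise restores the law.

**Theorem 3 (Arbitrary activations).** Let $\mu$ be the law of $X+\Sigma^{1/2}G'$, where $X\preceq_{\rm cx}\rho G$ is independent of $G'$ and $\rho\ge0$. Let $0<\tau\le1$.

1. If $(\rho^2+\tau^2)I\preceq\Sigma\preceq(1-\rho^2)I$, then $A(\mathcal F_N,\mu)\le\sqrt{N/\tau}$.
2. Let $P$ be the projection onto $V$, and take $X=0$ and $\Sigma=P+\tau^2(I-P)$. If $\tau\le1/2$ and $N\le d-s$, then
$$\tfrac15\sqrt{N/\tau}\le A(\mathcal F_N,\mu)\le\sqrt{N/\tau}.$$
The lower bound is attained with $3N$ ReLU units and an output bias.
3. If only $\rho\le1/2$ and $\tau^2I\preceq\Sigma\preceq\frac34I$ are assumed, then $A(\mathcal F_N,\mu)\le2N/\sqrt\tau$.
4. For each $\rho>0$ there are $\tau,\delta>0$ such that, for every $d$, some $X\preceq_{\rm cx}\rho G$ with $\Sigma=\tau^2I$ gives $A(\mathcal F_N,\mu)\ge N^{1/2+\delta}$ at $N=2^d$.

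By Lemma 5, the condition on $X$ holds for every centered vector whose sub-Gaussian parameter is a small constant times $\rho$. Part 4 shows that the noise requirement in part 1 cannot be weakened to $\Sigma\succeq\tau^2I$.

### 3.2 Proof sketch of Theorem 1

Changing the covariance of a Gaussian input from $I$ to $I+B$ contracts the Hermite tensors of $f$ against copies of $B$. Bounding these contractions one at a time can lose $\sqrt N$ for each copy. Taken together, $j$ contractions form a single trace against $B^{\otimes j}$. The other matrix in this trace has rank at most $N$, so the total loss is $\sqrt N$ (Lemma 1).

A sub-Gaussian vector can be treated as a Gaussian with a random, bounded correction to its covariance (Lemma 2). The correction may depend on the Gaussian in a complicated way. The rank bound holds for every $B$ at once, so this dependence does no harm.

## 4 Failure for heavier tails

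Call $\mu$ *sub-exponential* if $\|v^\top X\|_{L^r}\le r\|v\|$ for all $v$ and all $r\ge2$. Let $\beta$ be the infimum of all $b$ such that $A(\mathcal F_{N,3},\mu)=O(N^b)$ uniformly over $d$ and sub-exponential $\mu$.

**Theorem 4 (Sub-exponential generation).**

$$\frac3{2\omega}\le\beta\le\frac34.$$

The lower bound holds already for centered isotropic distributions on $\{\pm1\}^d$.

*Proof idea.* The cubic $\operatorname{tr}(Y_1Y_2Y_3)$ is much larger on suitably correlated rank-one matrices than on Gaussian matrices. Fast matrix multiplication represents it with few neurons.

**Sub-Gaussian versus sub-exponential.** Schoolbook multiplication gives exactly the exponent $1/2$, and Strassen's algorithm already exceeds it. The bound $\omega<2.372$ of Alman et al. (2025) gives $\beta>0.63$. The bound $\omega\le9/4$ announced by OpenAI (2026) gives $\beta\ge2/3$. If $\omega=2$, then $\beta=3/4$, so any improvement of our upper exponent would prove $\omega>2$.

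## 5 A worked example

Square-root amplification occurs for an ordinary ensemble. Let $\sigma^*=h_4$, take orthonormal $v_1,\dots,v_N\perp V$, and average $N$ neurons that are misaligned in different directions:

$$r^w(x)=\frac4N\sum_{n=1}^Nh_4\Big(\frac{\theta^\top x+v_n^\top x}{\sqrt2}\Big).$$

By (2) below, $\|r^w-r^*\|_\gamma^2=15/N$. On $V$ all neurons coincide, and their errors no longer cancel. The error there is $(3-6\,\mathrm{He}_2(\theta^\top x))/\sqrt{24}$, whose mean square under $\mathcal N(0,P)$ is $27/8$ for every $N$.

Take $d=1024$ and $s=128$, as in the experiments of Awano and Suzuki, and $N=896$. This teacher explains over 98% of the reward variance under $\gamma$. On the student's distribution it does worse than predicting zero.

## 6 Discussion

**Limitations.** The teacher's accuracy is measured under a Gaussian. The results concern worst-case teachers, and the bound of Awano and Suzuki can be smaller when alignment holds. Theorem 2 does not optimize the number of queries. We do not analyze SGD or the effect of query noise on off-target features.

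**Future work.** Two exponents remain undetermined: $\beta$, and the small-noise exponent left between parts 3 and 4 of Theorem 3. It would also be useful to know which training procedures produce teachers with amplification far below $\sqrt N$.

## A Notations and Hermite identities

For $f\in\mathcal F_N$, expand $\sigma_n=\sum_kc_{nk}h_k$ and set

$$f_k(x)=\sum_nc_{nk}h_k(w_n^\top x),\qquad T_k=\sum_nc_{nk}w_n^{\otimes k}.$$

For unit vectors $w,w'$,

$$\mathbb E[h_k(w^\top G)h_m(w'^\top G)]=\mathbf 1_{k=m}(w^\top w')^k,\qquad\text{hence}\qquad\|f\|_\gamma^2=\sum_k\|T_k\|_F^2.\tag{2}$$

In particular, the *Hermite tensors* $T_k$ depend only on the function $f$.

For $0\le2j\le k$, put

$$a_{k,j}=\frac{\sqrt{k!/(k-2j)!}}{2^jj!}.$$

Since $a_{k,j}^2=\binom k{2j}\binom{2j}j4^{-j}\le\binom k{2j}$, we have $\sum_ja_{k,j}\le2^k$. The generating function $e^{zt-z^2/2}=\sum_kh_k(t)z^k/\sqrt{k!}$ gives

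$$e^{\rho zt-\rho^2z^2/2}\,e^{bz^2/2}=\sum_k\frac{z^k}{\sqrt{k!}}\sum_ja_{k,j}\,\rho^{k-2j}b^j\,h_{k-2j}(t).\tag{3}$$

Taking $b=\rho^2-1$ yields

$$h_k(\rho t)=\sum_ja_{k,j}\,\rho^{k-2j}(\rho^2-1)^j\,h_{k-2j}(t).\tag{4}$$

## B Full proof of Theorem 1: the square-root law

### B.1 The rank bound

**Lemma 1.** For reals $c_n$, vectors $w_n\in\mathbb R^d$, a symmetric matrix $B$, and integers $j,m\ge0$,

$$\Big\|\sum_{n=1}^Nc_n(w_n^\top Bw_n)^jw_n^{\otimes m}\Big\|_F\le\|B\|^j\sqrt{N\wedge d^j}\,\Big\|\sum_{n=1}^Nc_nw_n^{\otimes(m+2j)}\Big\|_F.$$

*Proof.* For $\mathbf i\in[d]^m$, define the $d^j\times d^j$ matrix

$$M_{\mathbf i}=\sum_nc_n(w_n^{\otimes m})_{\mathbf i}\,w_n^{\otimes j}(w_n^{\otimes j})^\top.$$

It has rank at most $N\wedge d^j$. Entry $\mathbf i$ of the tensor on the left is $\operatorname{tr}(B^{\otimes j}M_{\mathbf i})$. Its absolute value is at most $\|B\|^j$ times the nuclear norm of $M_{\mathbf i}$, hence at most $\|B\|^j\sqrt{N\wedge d^j}\,\|M_{\mathbf i}\|_F$. Square and sum over $\mathbf i$. ∎

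### B.2 A Gaussian coupling

**Lemma 2.** Suppose $X\preceq_{\rm cx}\rho G$. Then $X$ can be coupled with $G\sim\gamma$ and a random matrix $0\preceq S\preceq I$ so that, for every $\xi\in\mathbb C^d$,

$$\mathbb E\big[e^{\rho\xi^\top G-\rho^2\xi^\top S\xi/2}\,\big|\,X\big]=e^{\xi^\top X}.\tag{5}$$

*Proof.* The case $\rho=0$ is trivial, so rescale to $\rho=1$. First suppose that $X$ takes finitely many values $x_i$, with probabilities $p_i>0$, and that $X\preceq_{\rm cx}cG$ for some $0<c<1$. In particular $\mathbb EX=0$.

*Step 1: log-concave conditional laws.* For $u_i\in\mathbb R$ and $v_i\in\mathbb R^d$, define

$$\Psi(u,v)=\mathbb E\log\sum_ip_ie^{u_i+v_i^\top G}-\sum_ip_i(u_i+v_i^\top x_i).$$

Adding a common pair to all $(u_i,v_i)$ leaves $\Psi$ unchanged. We may therefore restrict to the subspace where $\sum_ip_iu_i=0$ and $\sum_ip_iv_i=0$.

On this subspace, $F(g)=\max_i(u_i+v_i^\top g)$ is convex and nonnegative, and

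$$\sum_ip_i(u_i+v_i^\top x_i)=c\sum_ip_i(u_i+v_i^\top x_i/c)\le c\,\mathbb EF(X/c)\le c\,\mathbb EF(G).$$

Thus $\Psi\ge(1-c)\mathbb EF(G)+\log\min_ip_i$. The map $(u,v)\mapsto\mathbb EF(G)$ is continuous, positively homogeneous, and positive away from the origin of the subspace. Hence $\Psi$ attains its global minimum.

At a minimizer, put

$$\pi_i(g)=\frac{p_ie^{u_i+v_i^\top g}}{\sum_{i'}p_{i'}e^{u_{i'}+v_{i'}^\top g}}.$$

The first-order conditions are $\mathbb E\pi_i(G)=p_i$ and $\mathbb E[G\pi_i(G)]=p_ix_i$. Draw $G$, and set $X=x_i$ with probability $\pi_i(G)$. Then $X$ has the required law and $\mathbb E[G\mid X]=X$. Given $X=x_i$, the vector $G$ has the log-concave density $\pi_i/p_i$ with respect to $\gamma$.

*Step 2: the matrix $S$.* Conditionally on $X$, apply Lemma 6 to the law of $G$. This gives a continuous martingale $M_t$ from $X$ to $G$ whose quadratic variation satisfies $S_t\preceq I$. Set $S=S_\infty$.

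By Itô's formula, $\exp(\xi^\top M_t-\xi^\top S_t\xi/2)$ is a local martingale. It is dominated by $e^{\|\xi\|^2/2}\sup_te^{(\operatorname{Re}\xi)^\top M_t}$, which is integrable by Jensen's and Doob's inequalities. Equating its expectations at $0$ and $\infty$ proves (5).

*Step 3: general $X$.* Choose increasing finite $\sigma$-fields $\mathcal G_m$ generating $\sigma(X)$, and put $X_m=(1-1/m)\mathbb E[X\mid\mathcal G_m]$. Then $X_m\preceq_{\rm cx}(1-1/m)G$ and $X_m\to X$ almost surely. The triples $(X_m,G,S^{(m)})$ constructed above are tight, so a subsequence converges in law.

Test (5) against a bounded continuous function of $X_m$. Both integrands are bounded in $L^2$ uniformly in $m$, so the identity passes to the limit. ∎

### B.3 Upper bound

Multiply $X$ by an independent random sign. This centers $X$, preserves Assumption 2, and costs at most a factor $\sqrt2$ in the bound on $\|f\|_\mu$. By Lemma 5, $X\preceq_{\rm cx}\rho G$ with $\rho=C_0L\ge1$.

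Take the coupling of Lemma 2 and set $B=(\rho^2-1)I-\rho^2S$, so that $\|B\|\le\rho^2$. For a unit vector $w$, identity (5) with $\xi=zw$ gives

$$e^{zw^\top X-z^2/2}=\mathbb E\big[e^{\rho zw^\top G-\rho^2z^2/2}\,e^{(w^\top Bw)z^2/2}\,\big|\,X\big].$$

Gaussian tails justify differentiation under the expectation. Comparing coefficients using (3), and summing over neurons, we obtain

$$f_k(X)=\sum_ja_{k,j}\rho^{k-2j}\,\mathbb E\Big[\sum_nc_{nk}h_{k-2j}(w_n^\top G)(w_n^\top Bw_n)^j\,\Big|\,X\Big].$$

Let $R=N\wedge d^{\lfloor q/2\rfloor}$. Apply Lemma 1 with $m=0$ to each realization of $(G,B)$. The inner sum has absolute value at most $\rho^{2j}\sqrt R\,\|W_{k,j}\|_F$, where

$$W_{k,j}=\sum_nc_{nk}h_{k-2j}(w_n^\top G)\,w_n^{\otimes2j}.$$

This tensor does not involve $B$. By (2),

$$\mathbb E\|W_{k,j}\|_F^2=\sum_{n,n'}c_{nk}c_{n'k}(w_n^\top w_{n'})^k=\|T_k\|_F^2.$$

Conditional expectation is a contraction in $L^2$, so $\|f_k(X)\|_{L^2}\le(2\rho)^k\sqrt R\,\|T_k\|_F$. Summing over $k\le q$ by Cauchy–Schwarz gives

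$$\|f(X)\|_{L^2}\le2(2\rho)^q\sqrt R\,\|f\|_\gamma.$$

Finally, $\|f\|_\gamma\le3^q\|f\|_{L^1(\gamma)}$ by Lemma 7. ∎

### B.4 Lower bound

**Lemma 3.** Let $\dim U\le d/2$, $k\ge0$ and $M\ge1$. There are unit vectors $v_i\in U^\perp$ such that

$$u(x)=\frac1M\sum_{i=1}^M\frac{h_{2k}(v_i^\top x)}{h_{2k}(0)}$$

equals $1$ on $U$ and satisfies $\|u\|_\gamma\le C_k(M\wedge d^k)^{-1/2}$.

*Proof.* Draw the $v_i$ independently and uniformly from the unit sphere of $U^\perp$. For $i\ne i'$, we have $\mathbb E(v_i^\top v_{i'})^{2k}\le(2k-1)!!\,(2/d)^k$. By (2), $\mathbb E\|u\|_\gamma^2=O_k(M^{-1}+d^{-k})$, and some realization achieves this bound. ∎

Taking $M=N$ and $k=\lfloor q/2\rfloor$, with $U$ containing the support of $\mu$, completes the proof of Theorem 1.

## C Full proof of Theorem 2: feature elicitation

Write $k=\lfloor(q-\ell)/2\rfloor$ and $R=N\wedge d^k$. Constants depend only on $q$ and $\sigma^*$.

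### C.1 Upper bound

Let $P$ be the projection onto $V$. The student knows the polynomial $x\mapsto r^w(Px)$, and hence its $\ell$-th Hermite tensor. This tensor equals $\alpha\theta^{\otimes\ell}+E$, where $\alpha\ne0$ is the leading Hermite coefficient of $\sigma^*$.

To compute $E$, expand $f=r^w-r^*\in\mathcal F_{N+1,q}$ as in Appendix A. Apply (4) to neuron $n$ with $\rho=\|Pw_n\|$. This gives

$$E=\sum_{j=0}^ka_{\ell+2j,j}\,P^{\otimes\ell}\sum_nc_{n,\ell+2j}\big(w_n^\top(P-I)w_n\big)^jw_n^{\otimes\ell}.$$

Lemmas 1 and 7 imply $\|E\|_F\le C\sqrt R\,\varepsilon$.

Unfold the observed tensor into a $d\times d^{\ell-1}$ matrix. Let $\hat\theta z^\top$, with $\|\hat\theta\|=1$, be a best rank-one approximation in Frobenius norm. It lies within $2\|E\|_F$ of the unfolding of $\alpha\theta^{\otimes\ell}$. Multiplying their difference on the left by $I-\hat\theta\hat\theta^\top$ gives $|\alpha|\sin\angle(\hat\theta,\theta)\le2\|E\|_F$. ∎

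### C.2 Lower bound

Choose unit vectors $\theta,\vartheta\in V$ at angle $\delta=1\wedge c\,\varepsilon\sqrt R$, for a small constant $c$. Put $g(x)=\sigma^*(\vartheta^\top x)-\sigma^*(\theta^\top x)$. By (2), $\|g\|_\gamma\le C\delta$.

We construct an admissible teacher for $\theta$ that equals $\sigma^*(\vartheta^\top x)$ on $U$. If $k=0$ or $N<2q+3$, then $R=O(1)$, and $\sigma^*(\vartheta^\top x)$ itself is admissible.

Otherwise, let $M=\lfloor(N-1)/(2q+2)\rfloor$, take $u$ from Lemma 3, and define

$$r^w(x)=\sigma^*(\theta^\top x)+u(x)g(x).$$

This has the required restriction to $U$. Under $\gamma$, the functions $u$ and $g$ are independent, so

$$\|ug\|_\gamma=\|u\|_\gamma\|g\|_\gamma\le C\delta/\sqrt R\le\varepsilon.$$

The product $ug$ is a sum of $2M$ polynomials, each of degree at most $q$ in two orthonormal coordinates. By Vandermonde interpolation, each is a sum of $q+1$ ridge polynomials along fixed, pairwise nonparallel directions in its plane. The total width is at most $1+2M(q+1)\le N$. Each added neuron has coefficients $O(1/M)$, so the total weight is bounded.

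The exact reward $\sigma^*(\vartheta^\top x)$ is an admissible teacher for $\vartheta$, and the student receives the same input in both cases. The sine of the angle is a metric on lines. One of the two expected errors is therefore at least $\frac12\sin\delta$. ∎

## D Full proof of Theorem 3: arbitrary activations

### D.1 Gaussian comparison

**Lemma 4.** Let $Z_i\sim\mathcal N(x_0,\Sigma_i)$ for $i=0,1$, where $\tau^2\Sigma_1\preceq\Sigma_0\preceq\Sigma_1$ and $0<\tau\le1$. Let $f$ be a sum of $N$ ridge functions, each square-integrable under the law of $Z_1$. Then

$$\mathbb Ef(Z_0)^2\le\frac N\tau\,\mathbb Ef(Z_1)^2.$$

*Proof.* We may assume $\tau<1$. First take $Z_1=G$ and $Z_0=\tau G$.

The density ratio of $\mathcal N(0,\tau^2)$ to $\mathcal N(0,1)$ is at most $1/\tau$. Thus the dilation $D:\sigma\mapsto\sigma(\tau\,\cdot)$ has norm at most $\tau^{-1/2}$ on $L^2(\mathcal N(0,1))$. By (4), its nonzero entries in the Hermite basis are

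$$D_{mk}=a_{k,j}\,\tau^m(\tau^2-1)^j,\qquad k=m+2j.$$

Their signs are $(-1)^{\lfloor m/2\rfloor}(-1)^{\lfloor k/2\rfloor}$. The matrix $(|D_{mk}|)$ is therefore conjugate to $D$ by a diagonal sign matrix, and has the same norm.

The Hermite tensors of $f(\tau\,\cdot)$ are $T'_m=\sum_kD_{mk}\sum_nc_{nk}w_n^{\otimes m}$. Lemma 1 with $B=I$ gives

$$\|T'_m\|_F\le\sqrt N\sum_k|D_{mk}|\,\|T_k\|_F.$$

Squaring, summing over $m$, and using (2) proves this case.

In general, set

$$\Gamma_0=\frac{\Sigma_0-\tau^2\Sigma_1}{1-\tau^2},\qquad\Gamma_1=\frac{\Sigma_1-\Sigma_0}{1-\tau^2}.$$

Both matrices are positive semidefinite, with $\Gamma_0+\Gamma_1=\Sigma_1$ and $\Gamma_0+\tau^2\Gamma_1=\Sigma_0$. By Fubini's theorem, the function $x\mapsto f(x_0+\Gamma_0^{1/2}G'+\Gamma_1^{1/2}x)$ belongs to $\mathcal F_N$ for almost every $G'$. Apply the first case to it and average over $G'$. ∎

### D.2 Upper bounds

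*Part 1.* Take $(G,S)$ from Lemma 2, independent of $G'$. Identity (5) at imaginary $\xi$ shows that

$$X+\Sigma^{1/2}G'\qquad\text{and}\qquad\rho G+(\Sigma-\rho^2S)^{1/2}G'$$

have the same characteristic function. Moreover, $\tau^2I\preceq\Sigma-\rho^2S\preceq(1-\rho^2)I$.

Condition on $(G,S)$ and apply Lemma 4 with $x_0=\rho G$ and $\Sigma_1=(1-\rho^2)I$. Its integrability hypothesis holds almost surely by Fubini's theorem. Averaging gives

$$\|f\|_\mu^2\le\frac N\tau\,\mathbb Ef\big(\rho G+\sqrt{1-\rho^2}\,G'\big)^2=\frac N\tau\|f\|_\gamma^2.$$

*Part 3.* Conditionally on $X$, Lemma 4 gives

$$\|f\|_\mu^2\le\frac N\tau\,\mathbb Ef\big(X+\sqrt{3/4}\,G'\big)^2.$$

Now use part 1 with $(\rho,\Sigma,\tau)$ replaced by $(\frac12,\frac34I,2^{-1/2})$. It bounds the last expectation by $\sqrt2N\|f\|_\gamma^2$. Applied to single neurons, it also verifies the integrability needed for Lemma 4. ∎

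### D.3 Lower bounds

*Part 2.* The upper bound is part 1 with $\rho=0$. For the lower bound, let $\phi(t)=(1-|t|/(2\tau))_+$, which is a combination of three ReLUs. For $Z\sim\mathcal N(0,1)$,

$$\mathbb E\phi(\tau Z)\ge1-\tfrac12\mathbb E|Z|\ge0.6,\qquad\mathbb E\phi(Z)^2\le\mathbb E\phi(Z)\le0.8\tau\le0.4.$$

Take orthonormal $v_n\perp V$ and set $f(x)=\sum_{n=1}^N(\phi(v_n^\top x)-\mathbb E\phi(Z))$. Then $\|f\|_\gamma\le\sqrt{N\tau}$, while $\mathbb E_\mu f\ge N/5$.

*Part 4.* Let $X=\mathbb E[\rho G\mid\operatorname{sign}G]$. By Jensen's inequality, $X\preceq_{\rm cx}\rho G$. This vector is uniform on $\{\pm b\}^d$ with $b=\rho\sqrt{2/\pi}$.

Put $\lambda=\pi/(2b)$ and $f(x)=\prod_{i=1}^d\sin(\lambda x_i)$. The product-to-sum formulas give $f\in\mathcal F_{2^d}$, and

$$\frac{\|f\|_\mu^2}{\|f\|_\gamma^2}=\Big(\frac{1+e^{-2\lambda^2\tau^2}}{1-e^{-2\lambda^2}}\Big)^d.$$

For sufficiently small $\tau$, depending only on $\rho$, the base exceeds $2$. ∎

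## E Full proof of Theorem 4: sub-exponential generation

### E.1 Lower bound

Identify $\mathbb R^{3n^2}$ with triples of $n\times n$ matrices, and let $f=\operatorname{tr}(Y_1Y_2Y_3)$. This is a sum of $n^3$ orthonormal monomials, so $\|f\|_\gamma=n^{3/2}$.

The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$. By its definition, $f$ is a sum of $n^{\omega+o(1)}$ products of three real linear forms. The identity

$$24xyz=(x+y+z)^3-(x+y-z)^3-(x-y+z)^3+(x-y-z)^3$$

then gives $f\in\mathcal F_{N,3}$ with $N=n^{\omega+o(1)}$.

Let $a,b,c$ be independent and uniform on $\{\pm1\}^n$, and set $X=(ab^\top,bc^\top,ca^\top)$. The coordinates of $X$ are distinct Walsh characters of degree two. Hence $X$ is centered and isotropic, and it is sub-exponential by Lemma 7. Since $f(X)=n^3$ always, the amplification is at least $n^{3/2}=N^{3/(2\omega)-o(1)}$. ∎

### E.2 Upper bound

Projecting onto the span of the weights, we may assume $d\le N$. Let $T$ be a tensor of order $k\le3$, put $\phi(x)=\langle T,x^{\otimes k}\rangle$, and let $X'$ be an independent copy of $X$. Two applications of Cauchy–Schwarz give

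$$\|\phi\|_\mu^2\le\|T\|_F\Big(\mathbb E\big[\phi(X)\phi(X')(X^\top X')^k\big]\Big)^{1/2}\le\|T\|_F\,\|\phi\|_\mu\,\big(\mathbb E(X^\top X')^{2k}\big)^{1/4}.$$

The moment assumption implies $\mathbb E(X^\top X')^{2k}\le C\,\mathbb E\|X\|^{2k}\le C'd^k$. Thus $\|\phi\|_\mu=O(N^{k/4})\|T\|_F$.

Each $f_k$ has leading term $\langle T_k,x^{\otimes k}\rangle/\sqrt{k!}$. The only other terms are a multiple of $\sum_nc_{n2}$ in $f_2$ and a multiple of $(\sum_nc_{n3}w_n)^\top x$ in $f_3$. By Lemma 1, both have $L^2(\mu)$ norm $O(\sqrt N)\|f\|_\gamma$. Summing gives $\|f\|_\mu=O(N^{3/4})\|f\|_\gamma$. ∎

## F Technical lemmas

**Lemma 5 (van Handel, 2025, Theorem 1.1).** There is an absolute constant $C_0\ge1$ such that every centered $X$ satisfying the tail bound in Assumption 2, for any $L>0$, obeys $X\preceq_{\rm cx}C_0LG$.

**Lemma 6 (Stochastic localization; Eldan, 2013; El Alaoui and Montanari, 2022).** Let $Y$ have a log-concave density with respect to $\gamma$. Observe the process $tY+W_t$, where $W$ is an independent Brownian motion. Let $M_t$ and $C_t$ be the conditional mean and covariance of $Y$ given the observations up to time $t$.

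Then $M$ is a continuous martingale with $M_0=\mathbb EY$, $M_\infty=Y$, and quadratic variation $S_t=\int_0^tC_r^2\,dr$. The conditional law is $(1+t)$-strongly log-concave. The Brascamp–Lieb inequality therefore gives $C_t\preceq I/(1+t)$, and so $S_t\preceq I$.

**Lemma 7 (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 11).** A polynomial $f$ of degree at most $q$ in independent standard Gaussians or uniform signs satisfies $\|f\|_{L^r}\le(r-1)^{q/2}\|f\|_{L^2}$ for all $r\ge2$. Combining the case $r=4$ with Hölder's inequality gives $\|f\|_{L^2}\le3^q\|f\|_{L^1}$.
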